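\documentclass[a4paper]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\M}{\overline{\mathcal M}}
\newcommand{\Ind}{\mathbf 1}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Rates for the estimation of fractal dimension from a single digital image of a self-similar set}
\author{Claude}
\date{Autonomous unpublished manuscript}

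\begin{abstract}
We study how accurately one noise-free binary image with pixel size $\delta$ determines an unknown self-similar set of dimension $s$ satisfying the open set condition. We construct an estimator that is given no information about the generating similarities. It recovers the dimension and the average Minkowski content with error $O(\delta^\gamma)$, where $\gamma>0$ depends on the set. If the set is not ruled, that is, nowhere locally a union of parallel segments, the error in the dimension is $O(\delta)$ for every position of the grid. If in addition the offset, orientation and magnification of the grid are random, the error is $O(\delta^{1+s})$ in probability, and the set itself and a generating system are recovered to the same accuracy. For almost every member of a smooth family along which the dimension has non-zero derivative, no estimator has a better rate. Near a strongly separated system whose attractor spans the space, $\delta^{1+s}$ is the local minimax rate for both the dimension and the content.
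\end{abstract}

\maketitle

\section{Introduction}

The dimension of a fractal $F\subset\R^d$ is usually read off from an image as the slope of a regression line. One plots a box count, or the volume of the parallel set
\[
F_\eps=\{x\in\R^d:\dist(x,F)\le\eps\},
\]
against the scale $\eps$ on logarithmic axes. The intercept gives the Minkowski content, which measures lacunarity. Spodarev, Straka and Winter \cite{SSW} extended this procedure to all intrinsic volumes of $F_\eps$; see also \cite{Straka}. They proved consistency under a stochastic model for the discretization errors, and they left open how well the estimation works at a finite resolution.

An image with pixel size $\delta$ contains only about $\log(1/\delta)$ scales, which is little data for a regression. Moreover, the plots for arithmetic self-similar sets oscillate in many cases \cite{KPW,KW,FL}. An oscillation leaves an error of order $\log^{-2}(1/\delta)$ in the fitted slope (Remark~\ref{rem:regression}). Slow convergence of box counting is also known for random curves \cite{HW}, and other estimators, such as the one in \cite{Cham}, are again based on a scaling plot. It is natural to ask whether this slowness belongs to the methods or to the images. We know of no earlier power rate, and no lower bound, for the dimension of an unknown deterministic self-similar set observed in one image.

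In the present work we show that the image contains far more information than its scaling plots reveal. We assume only that $F$ is self-similar and satisfies the open set condition. The number of maps, their ratios and their rotations are unknown. The discretization is the actual one: a pixel is black if it meets $F$. Our estimator selects, in a sense made precise in Section~\ref{sec:construction}, a simplest system of similarities whose attractor has exactly the observed image. Write $s$ for the dimension of $F$. We prove the following.
\begin{itemize}
\item For every such $F$ and every grid, the dimension and the average Minkowski content are recovered with error $O(\delta^\gamma)$ for some $\gamma=\gamma(F)>0$ (Theorem~\ref{thm:poly}).
\item If $F$ is not ruled, the error in the dimension is $O(\delta)$ for every grid. For a grid with random offset, orientation and magnification it is
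\[
O(\delta^{1+s})\quad\text{in probability}.
\]
The same bounds hold for the set, in the Hausdorff metric, and for a generating system (Theorem~\ref{thm:main}).
\item The rate $\delta^{1+s}$ is optimal for almost every member of a smooth family along which $s$ has non-zero derivative (Theorem~\ref{thm:lower}). It is locally minimax for the dimension and the content near strongly separated systems whose attractor spans $\R^d$ (Corollary~\ref{cor:minimax}). For a fixed grid, the rate $\delta$ cannot be improved in general (Example~\ref{ex:aligned}).
\end{itemize}
Ruled sets are those which are somewhere a union of parallel segments, such as the product of a Cantor set with an interval. Totally disconnected sets, the Koch curve, the Sierpi\'nski gasket and the Sierpi\'nski carpet are not ruled.

The exponent has a simple explanation. About $\delta^{-s}$ pixels lie at the edge of the black region. If $F$ is moved by $\tau\ll\delta$, each of them changes colour with probability of order $\tau/\delta$. The expected number of changes is therefore of order one when $\tau=\delta^{1+s}$. For a $3000\times3000$ image of the gasket, the format used in \cite{SSW}, this number is about $10^{-9}$, although the constants in our bounds are not explicit.

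Two things are needed to turn this count into a proof. First, a change of the generating system must move the attractor visibly. We prove a linear lower bound for this movement (Proposition~\ref{prop:stability}), which is a local converse to the collage theorem \cite{Barnsley}. The closest earlier results concern systems with exactly the same attractor, mostly under stronger separation or homogeneity assumptions \cite{FW,EKM,DL}. Second, the colour changes of distant pixels must be almost uncorrelated. The variance of lattice point counts in randomly placed sets is a classical subject \cite{Kendall}. Here, however, the set being counted is much thinner than a pixel, has a rough boundary, and changes when the grid turns. Lemma~\ref{lem:cov} deals with this situation. The general idea that a reconstruction consistent with quantized data can be much finer than the quantization step is known in image analysis \cite{Havelock} and in signal processing \cite{GVT}.

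Section~\ref{sec:prelim} collects the geometric facts and proves the linear stability estimate. Section~\ref{sec:estimators} introduces the estimators and proves the upper bounds. Section~\ref{sec:lower} contains the lower bounds and examples.

\section{Self-similar sets and their generating systems}
\label{sec:prelim}

\paragraph{\bf Self-similar sets.}
A \emph{system} is a tuple $\Psi=(S_1,\dots,S_N)$, $N\ge2$, of contracting similarities of $\R^d$ with ratios $r_1,\dots,r_N$. Its attractor $F_\Psi$ is the non-empty compact set with $F_\Psi=\bigcup_iS_iF_\Psi$. Its similarity dimension $s(\Psi)$ is the solution of $\sum_ir_i^s=1$. Both depend continuously on $\Psi$, the attractor in the Hausdorff metric $d_H$. The Hausdorff dimension of $F_\Psi$ is at most $s(\Psi)$. For a word $w=w_1\dots w_m$ we write $S_w=S_{w_1}\circ\dots\circ S_{w_m}$, and $r_w$ for its ratio. We write $\pi(\omega)$ for the point of $F_\Psi$ with address $\omega$, and $B(x,\rho)$ for an open ball.

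The \emph{open set condition} (OSC) asks for a non-empty open set $O$, called feasible, such that the sets $S_iO$ are disjoint and contained in $O$. Under the OSC, $F=F_\Psi$ has dimension $s=s(\Psi)$ and positive $s$-dimensional Hausdorff measure, and $\vol(F_\eps)$ is comparable to $\eps^{d-s}$ for $\eps\le1$ \cite{Hutch}. Since $F\subset\overline O$, we also have
\begin{equation}\label{eq:local}
F\cap S_wO\subset S_wF\quad\text{for every word }w.
\end{equation}
We use the theorem of Schief \cite{Schief}: if $\mathcal H^{s(\Psi)}(F_\Psi)>0$, then $\Psi$ satisfies the OSC with a feasible set that meets $F_\Psi$. A system is \emph{strongly separated} if the sets $S_iF_\Psi$ are disjoint.

\paragraph{\bf Parallel volume and Minkowski content.}
For a compact set $A$ and a convex body $P=-P$, we have Kneser's inequality \cite{Kneser}
\begin{equation}\label{eq:kneser}
\vol(A+aP)\le a^d\vol(A+P),\qquad a\ge1.
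\end{equation}
Indeed, for finite $A$ the Voronoi cells in the norm of $P$, with ties broken by a fixed order, are star-shaped about their centres. The inequality holds in each cell, and the general case follows by approximation.

Let $\Phi$ satisfy the OSC, let $F=F_\Phi$ and $s=s(\Phi)$, and put
\[
f(t)=e^{(d-s)t}\vol(F_{e^{-t}}).
\]
The \emph{average Minkowski content} is $\M=\lim_{T\to\infty}T^{-1}\int_0^Tf(t)\,dt$. It is the average fractal curvature of order $d$. For $s<d$, the one of order $d-1$ equals $(d-s)\M/2$ \cite{RW}.

To any system $\Psi$ we attach the weights $p_i=r_i^{s(\Psi)}$, the numbers $a_i=-\log r_i$, and the probability density
\[
\nu_\Psi=\Big(\sum_ip_ia_i\Big)^{-1}\sum_ip_i\Ind_{[0,a_i]}.
\]
The next lemma is a form of the renewal argument of \cite{Lalley,Gatz}.

\begin{lemma}\label{lem:renewal}
There is $\gamma>0$ such that $(\nu_\Phi*f)(t)=\M+O(e^{-\gamma t})$ as $t\to\infty$, and $0<\M<\infty$. If the sets $S_iF$ have mutual distances larger than $2e^{-t}$, then $(\nu_\Phi*f)(t)=\M$.
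\end{lemma}

\begin{proof}
With $\eps=e^{-t}$, the derivative of $\nu_\Phi*f$ is a constant multiple of
\[
Q(t)=f(t)-\sum_ip_if(t-a_i)=\eps^{s-d}\Big(\vol(F_\eps)-\sum_i\vol\big((S_iF)_\eps\big)\Big).
\]
This vanishes if the sets $(S_iF)_\eps$ are disjoint. In general, choose a feasible set $O$ and a word $w$ with $\rho=\dist(S_wF,O^c)>0$. A point whose address starts with $iuw$ has distance at least $\rho r_{iu}$ from $S_jF$ for all $j\ne i$. Hence the points of $S_iF$ within $2\eps$ of another piece have addresses which avoid $w$ from the second place up to a place of order $\log(1/\eps)$. These addresses have measure $O(\eps^\gamma)$ for the Bernoulli measure with weights $p_i$. They are covered by $O(\eps^{\gamma-s})$ cylinders of diameter comparable to $\eps$. Therefore $Q(t)=O(e^{-\gamma t})$, and $\nu_\Phi*f$ converges at this rate. Since $f$ lies between two positive constants for $t\ge0$, the limit is the Ces\`aro mean $\M$, and it is positive and finite.
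\end{proof}

\paragraph{\bf Ruled sets.}
We call $F$ \emph{ruled} if there are a unit vector $v$ and a non-empty relatively open set $U\subset F$ such that, for each $x\in U$, we have $x+tv\in F$ for all small $t>0$.

A set without segments is not ruled. Neither is a self-similar set with empty interior and disconnected complement. Such a set has arbitrarily small holes near each of its points, and a ray from inside a hole in direction $-v$ first meets $F$ at a point where the condition fails.

Let $0<c<1/2$. We call a system $\Psi$ with attractor $F$ \emph{$c$-regular} if the following hold.
\begin{itemize}
\item[(R1)] $N\le1/c$, all ratios lie in $[c,1-c]$, and $c\le\diam F\le1/c$.
\item[(R2)] $|L(x)-L(y)|\le c^{-1}|x-y|\max_F|L|$ for all $x,y\in F$ and all affine maps $L:\R^d\to\R^d$.
\item[(R3)] There is a feasible set $O$ with this property: for each unit vector $v$ there are $x\in F$ and a unit vector $n$ such that $n\cdot v\ge c$, $B(x,2c)\subset O$ and $B(x+cn,c)\cap F=\emptyset$.
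\end{itemize}

\begin{lemma}\label{lem:regular}
If $\Psi$ satisfies the OSC and $F_\Psi$ is not ruled, then $\Psi$ is $c$-regular for some $c$.
\end{lemma}

\begin{proof}
Condition (R1) is clear. Condition (R2) follows from the equivalence of norms on the affine maps defined on the affine hull of $F$. For (R3) we use Bony's argument \cite{Bony}. Take a feasible set $O$ that meets $F$. Call a unit vector $n$ a normal if $B(x+\rho n,\rho)\cap F=\emptyset$ for some $x\in F\cap O$ and $\rho>0$.

Suppose that, for some unit vector $v$, every normal satisfies $n\cdot v\le0$. Let $x\in F\cap O$ and $\varphi(t)=\dist(x+tv,F)^2$. For small $t\ge0$, a nearest point $y\in F$ to $x+tv$ lies in $O$, so $(x+tv-y)\cdot v\le0$. It follows that $\varphi(t+h)\le\varphi(t)+h^2$ for $h>0$. Thus $\varphi$ vanishes for small $t\ge0$, and $F$ is ruled, a contradiction.

So each $v$ has a normal with $n\cdot v>0$. By compactness of the sphere, finitely many normals suffice, and (R3) holds for small $c$.
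\end{proof}

By \eqref{eq:local}, property (R3) passes to all cylinders. For each word $w$ and unit vector $v$ there are $x_w\in S_wF$ and a unit vector $n_w$ with
\begin{equation}\label{eq:ball}
n_w\cdot v\ge c,\qquad B(x_w,2cr_w)\subset S_wO,\qquad B(x_w+cr_wn_w,cr_w)\cap F=\emptyset .
\end{equation}

\paragraph{\bf Stability of the generating system.}
Let $\Psi=(S_i)$ be $c$-regular, with attractor $F$. A \emph{perturbation} of $\Psi$ is a system $\Psi'=(S_i')$ with the same number of maps and with ratios less than $q=1-c/2$. It need not satisfy the OSC. We write $F'$ for its attractor and put
\[
\tau=\tau(\Psi,\Psi')=\max_i\max_{x\in F}|S_i'x-S_ix|.
\]
Since $|r_i'-r_i|\le2\tau/\diam F$, we have
\begin{equation}\label{eq:dimlip}
|s(\Psi')-s(\Psi)|\le C\tau
\end{equation}
for small $\tau$, where $C$ and the bound on $\tau$ depend only on $c$.

The following lemma says that $F'$ nearly contains a translate of a cylinder of $F$.

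\begin{lemma}\label{lem:shift}
For each $\kappa>0$ there is $m=m(c,\kappa)$ with the following property. For each perturbation $\Psi'$ there are a word $u$ of length $m$ and a vector $v$ such that $\tau/2\le|v|\le2\tau/c$, $d_H(F,F')\le|v|$, and
\[
\dist(x+v,F')\le\kappa|v|\quad\text{for all }x\in S_uF.
\]
\end{lemma}

\begin{proof}
Let $D(\omega)=\pi'(\omega)-\pi(\omega)$, and let $v=D(\omega^*)$ be a value of maximal length. Then $d_H(F,F')\le|v|$. If $A_i'$ is the linear part of $S_i'$ and $L_i=S_i'-S_i$, then
\[
D(i\omega)=A_i'D(\omega)+L_i(\pi(\omega)).
\]
This gives $|v|\le q|v|+\tau$ and $\tau\le2|v|$.

Let $u$ consist of the first $m$ letters of $\omega^*$, and let $\omega$ start with $u$. Iterate the displayed identity $m$ times for $\omega$ and for $\omega^*$. After $k\le m$ letters have been removed, the two addresses describe points of $F$ at distance at most $q^{m-k}/c$. By (R2),
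\[
|D(\omega)-v|\le\sum_{k=1}^mq^{k-1}c^{-2}\tau q^{m-k}+2q^m|v|\le\big(2mc^{-2}q^{m-1}+2q^m\big)|v|.
\]
For large $m$ this is at most $\kappa|v|$.
\end{proof}

\begin{proposition}\label{prop:stability}
There is $\tau_*=\tau_*(c)>0$ such that every perturbation with $\tau<\tau_*$ satisfies \eqref{eq:dimlip} and
\[
\frac c8\,\tau\le d_H(F,F')\le\frac2c\,\tau .
\]
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:shift} with $\kappa=c/4$. It gives the upper bound, and we may assume $v\neq0$. Take $x=x_u$ and $n=n_u$ from \eqref{eq:ball} for the direction of $v$, and put $\rho=cr_u\ge c^{m+1}$. If $\tau_*$ is small, then $|v|\le c\rho$, and so
\[
|v-\rho n|^2\le\rho^2-2c\rho|v|+|v|^2\le(\rho-c|v|/2)^2.
\]
Hence $\dist(x+v,F)\ge c|v|/2$, while $\dist(x+v,F')\le c|v|/4$. Therefore $d_H(F,F')\ge c|v|/4\ge c\tau/8$.
\end{proof}

\section{Estimators of dimension and Minkowski content}
\label{sec:estimators}

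\subsection{Construction and main results}
\label{sec:construction}

\paragraph{Grids and images.}
Let $\mathcal G$ be the group of maps $g=\lambda R$ with $\lambda>0$ and $R\in O(d)$. We equip it with the operator norm distance and the Haar measure $dg=\lambda^{-1}d\lambda\,dR$. A \emph{grid} at resolution $\delta$ is given by an offset $b\in\R^d$ and by $g\in\mathcal G$ with $1\le\lambda\le2$. Its pixels are the cubes $\delta g(k+b+[0,1)^d)$, $k\in\Z^d$. The \emph{image} $I(F)$ is the set of those $k$ whose pixel meets $F$. Up to the choice of coordinates, this is the discretization used in \cite{SSW}. If $I(F)=I(F')$, then
\begin{equation}\label{eq:same}
d_H(F,F')\le2\sqrt d\,\delta .
\end{equation}

In a \emph{random grid}, $b$ is uniform on $[0,1)^d$ and independent of $g$, and $g$ has a fixed bounded density with respect to $dg$. This is the only randomness in the paper. An estimator is any measurable function of $\delta$, the grid and the image.

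\paragraph{General assumptions.}
The observed set $F$ is subject to the first or to both of the following conditions.
\begin{itemize}
\item[(A1)] $F$ is the attractor of a system $\Phi$ satisfying the OSC. Its dimension is $s$ and its average Minkowski content is $\M$.
\item[(A2)] $F$ is not ruled.
\end{itemize}

\paragraph{The estimators.}
Let $I=I(F)$, and let $\tilde s=\log|I|/\log(1/\delta)$ be the box counting estimate. Call a system $\Psi$ \emph{admissible} if
\[
I(F_\Psi)=I\qquad\text{and}\qquad s(\Psi)\le\tilde s+|\log\delta|^{-1/2}.
\]
Let $\mathcal S_\ell$ be the set of systems with at most $\ell$ maps and with ratios in $[1/\ell,1-1/\ell]$. Take the least $\ell$ for which $\mathcal S_\ell$ contains an admissible system. Among the admissible systems in this $\mathcal S_\ell$, choose one, $\hat\Psi$, whose similarity dimension is within $\delta^{d+1}$ of the infimum. If no system is admissible, choose $\hat\Psi$ arbitrarily. The choice can be made in pixel coordinates as a function of the finite set $I$, so measurability is automatic.

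With $\tilde F$ the union of the black pixels, we put
\[
\hat s=s(\hat\Psi),\qquad \hat F=F_{\hat\Psi},\qquad
\hat{\mathcal M}=(\nu_{\hat\Psi}*\hat f)\big(\tfrac12\log(1/\delta)\big),
\]
where $\hat f(t)=e^{(d-\hat s)t}\vol(\tilde F_{e^{-t}})$.

\begin{theorem}\label{thm:poly}
Under {\rm(A1)} there are $\gamma,C>0$, depending on $F$, such that for all small $\delta$ and all grids,
\[
|\hat s-s|+|\hat{\mathcal M}-\M|\le C\delta^\gamma .
\]
\end{theorem}

For the main result, define the total error
\[
\mathrm{Err}=|\hat s-s|+d_H(\hat F,F)+\inf_\Psi\tau(\Psi,\hat\Psi).
\]
The infimum runs over the systems which satisfy the OSC, have attractor $F$, and have as many maps as $\hat\Psi$.

\begin{theorem}\label{thm:main}
Assume {\rm(A1)} and {\rm(A2)}.
\begin{enumerate}
\item[\rm(i)] There is $C$, depending on $F$, such that $\mathrm{Err}\le C\delta$ for all small $\delta$ and all grids.
\item[\rm(ii)] For a random grid,
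\[
\lim_{t\to\infty}\ \limsup_{\delta\to0}\ \Prob\big(\mathrm{Err}>t\,\delta^{1+s}\big)=0 .
\]
\end{enumerate}
\end{theorem}

\subsection{Localization and the polynomial rate}

Let $\ell_0$ be the least $\ell$ for which $\mathcal S_\ell$ contains a system with attractor $F$ and similarity dimension $s$. Let $\mathcal A$ be the set of all such systems in $\mathcal S_{\ell_0}$. By Schief's theorem, they all satisfy the OSC. The set $\mathcal A$ is compact, because it is closed and its maps send $F$ into $F$.

\begin{lemma}\label{lem:localize}
Assume {\rm(A1)}, and let $\mathcal U$ be a neighbourhood of $\mathcal A$. For all small $\delta$ and all grids, $\hat\Psi$ is admissible, $\hat\Psi\in\mathcal U\cap\mathcal S_{\ell_0}$, and $\hat s\le s+\delta^{d+1}$.
\end{lemma}

\begin{proof}
Since $|I|$ is comparable to $\delta^{-s}$, we have $\tilde s=s+O(1/|\log\delta|)$. So the members of $\mathcal A$ are admissible for small $\delta$.

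Now consider a sequence of admissible systems in $\mathcal S_\ell$, with $\ell\le\ell_0$ fixed, for grids with $\delta\to0$. By \eqref{eq:same} their attractors converge to $F$, so the sequence is relatively compact. Every limit has attractor $F$ and similarity dimension at most $s$, hence exactly $s$. Thus $\ell=\ell_0$, and the limit lies in $\mathcal A$. All assertions follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Let $T=\frac12\log(1/\delta)$ and $\eta=\delta^{\min(\gamma,1)/2}$, with $\gamma$ from Lemma~\ref{lem:renewal}. Throughout, $t$ stays within a bounded distance of $T$. The data $\hat S_j,\hat r_j,\hat a_j,\hat p_j$ of $\hat\Psi$ range over compact sets, by Lemma~\ref{lem:localize}.

By \eqref{eq:same}, $F$ lies within distance $4\sqrt d\,\delta$ of $\bigcup_j\hat S_jF$. Subadditivity of the volume and \eqref{eq:kneser} give
\begin{equation}\label{eq:sub}
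f(t)\le\sum_j\hat r_j^{\,s}f(t-\hat a_j)+C\eta .
\end{equation}
Convolve this with $\nu_\Phi$. By Lemma~\ref{lem:renewal} we obtain $\M\le\M\sum_j\hat r_j^{\,s}+C\eta$, and hence $\hat s\ge s-C\eta$. Together with Lemma~\ref{lem:localize} this yields $|\hat s-s|\le C\eta$.

Next put $\hat Q(t)=f(t)-\sum_j\hat p_jf(t-\hat a_j)$. Since $\hat p_j=\hat r_j^{\,s}+O(\eta)$, inequality \eqref{eq:sub} gives $\hat Q\le C\eta$. Since $\sum_j\hat p_j=1$, Lemma~\ref{lem:renewal} gives $\nu_\Phi*\hat Q=O(\eta)$. The density $\nu_\Phi$ is bounded below on an interval. Therefore $\int|\hat Q|=O(\eta)$ over every interval within bounded distance of $T$.

The derivative of $\nu_{\hat\Psi}*f$ is a bounded multiple of $\hat Q$, so this function varies by $O(\eta)$ on such intervals. Consequently
\[
(\nu_{\hat\Psi}*f)(T)=(\nu_{\hat\Psi}*\nu_\Phi*f)(T)+O(\eta)=\M+O(\eta).
\]
Finally, $\hat f(t)=f(t)+O(\eta T)$, by \eqref{eq:kneser} and the bound on $\hat s-s$. The theorem follows, with any exponent smaller than $\min(\gamma,1)/2$.
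\end{proof}

\subsection{Preliminary results on random grids}

In this subsection $\delta=1$, and $b$ is uniform on $[0,1)^d$. Fix $\Lambda\ge1$ and $0<\sigma\le1$. A \emph{probe} consists of
\begin{itemize}
\item a centre $x$, a unit vector $e$, and a vector $a$ with $|a|\le\sigma$;
\item a $\Lambda$-Lipschitz function $h:e^\perp\times\mathcal G\to\R$;
\item a $\Lambda$-Lipschitz function $\psi:\R^d\to[0,1]$ supported in $B(x,1/8)$.
\end{itemize}
We write points as $p=x+y+ze$ with $y\in e^\perp$, and we put
\begin{gather*}
A_g=\{p:z\le h(y,g)\},\qquad G(p,g)=\psi(p)\big(\Ind_{A_g}(p-a)-\Ind_{A_g}(p)\big),\\
X=\sum_{k\in\Z^d}G(g(k+b),g),\qquad
\mu(g)=\int G(p,g)\,dp=\int_{A_g}\big(\psi(p+a)-\psi(p)\big)\,dp .
\end{gather*}
Thus $X$ is a signed, weighted count of the grid vertices between a Lipschitz graph and its translate, and $\E(X\mid g)=\lambda^{-d}\mu(g)$.

\begin{lemma}\label{lem:cov}
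Let $\zeta:\mathcal G\to[0,1]$ be $\Lambda$-Lipschitz and vanish unless $1/2\le\lambda\le3$. There are $C$ and $D_0$, depending only on $d$ and $\Lambda$, such that for two probes whose centres have distance $D\ge D_0$,
\[
\int\zeta(g)\Var(X\mid g)\,dg\le C\sigma,\qquad
\Big|\int\zeta(g)\Cov(X,\tilde X\mid g)\,dg\Big|\le\frac{C\sigma^2}{D}.
\]
\end{lemma}

\begin{proof}
At most one vertex lies in the support of $\psi$, and $G\ne0$ implies $|z-h(y,g)|\le C\sigma$. This proves the first bound.

For the second, a tilde marks the data of the second probe. For $k\in\R^d$ put
\[
J(k)=\int\zeta(g)\lambda^{-d}\int G(p,g)\tilde G(p+gk,g)\,dp\,dg .
\]
Averaging over $b$ shows that the integral to be estimated equals
\[
\sum_{k\in\Z^d}J(k)-\int_{\R^d}J(k)\,dk .
\]
The function $J$ vanishes unless $|k|$ is comparable to $D$. It therefore suffices to prove that, for such $k$,
\begin{equation}\label{eq:J}
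|J(k)-J(k')|\le C\sigma^2D^{-d-1}\qquad\text{if }|k-k'|\le\sqrt d .
\end{equation}

\emph{Step 1: change of variables.} Let $\xi=\tilde x-x$ and $\Gamma_k=\{g_0\in\mathcal G:g_0k=\xi\}$. This is a coset of the stabilizer of $k$, and we give it the invariant probability measure $dg_0$. For $|\xi'-\xi|\le6$, let $T(\xi')\in\mathcal G$ be the dilation, composed with the smallest rotation, which maps $\xi$ to $\xi'$. Then $T(\xi)$ is the identity, and $T$ is $C/D$-Lipschitz.

By invariance of Haar measure, $dg=c_d|\xi'|^{-d}\,d\xi'\,dg_0$ in the coordinates $g=T(\xi')g_0$. Hence
\begin{equation}\label{eq:J2}
J(k)=c_d\int_{\Gamma_k}\iint\frac{\zeta(g)\lambda(g)^{-d}}{|\tilde p-p|^d}\,G(p,g)\tilde G(\tilde p,g)\,dp\,d\tilde p\,dg_0 ,
\end{equation}
where $g=g(p,\tilde p)=T(\tilde p-p)g_0$. On $\Omega=B(x,3)\times B(\tilde x,3)$, the map $g(\cdot,\cdot)$ is $C/D$-Lipschitz and stays within $C/D$ of $g_0$.

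\emph{Step 2: freezing $g$.} Fix $g_0$. We claim that
\begin{equation}\label{eq:freeze}
\iint|G\tilde G|\le C\sigma^2,\qquad
\iint G\tilde G=\mu(g_0)\tilde\mu(g_0)+O(\sigma^2/D),
\end{equation}
where $G$ and $\tilde G$ are evaluated at $g(p,\tilde p)$. Put
\[
\varphi=z-h(y,g(p,\tilde p)),\qquad \tilde\varphi=\tilde z-\tilde h(\tilde y,g(p,\tilde p)).
\]
For fixed $y$ and $\tilde y$, the map $(z,\tilde z)\mapsto(\varphi,\tilde\varphi)$ differs from the identity by a map with Lipschitz constant at most $1/2$, provided $D_0$ is large. Therefore, within $\Omega$,
\begin{equation}\label{eq:slabs}
\vol\{|\tilde\varphi|\le\tilde\alpha\}\le C\tilde\alpha,\qquad
\vol\{|\varphi|\le\alpha,\ |\tilde\varphi|\le\tilde\alpha\}\le C\alpha\tilde\alpha .
\end{equation}
This gives the first part of \eqref{eq:freeze}.

Let $\chi=\Ind_{\{\varphi\le0\}}$ and $\tilde\chi=\Ind_{\{\tilde\varphi\le0\}}$. For a function $H(p,\tilde p)$ write
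\[
\Delta H=H(p-a,\tilde p)-H(p,\tilde p),\qquad \Delta^*H=H(p+a,\tilde p)-H(p,\tilde p).
\]
These operators are adjoint to each other. Define $\tilde\Delta$ and $\tilde\Delta^*$ in the same way for the second variable and the vector $\tilde a$.

A shift by $a$ changes $g$ by $O(\sigma/D)$. So $G$ and $\psi\Delta\chi$ differ only where $|\varphi(p-a,\tilde p)|\le C\sigma/D$. Both $\tilde G$ and $\tilde\psi\tilde\Delta\tilde\chi$ vanish unless $|\tilde\varphi(p-a,\tilde p)|\le C\sigma$. By \eqref{eq:slabs}, and the same argument for the second factor,
\[
\iint G\tilde G=\iint\psi\tilde\psi\,\Delta\chi\,\tilde\Delta\tilde\chi+O(\sigma^2/D).
\]
Put $\psi^+=\psi(\cdot+a)$ and $\tilde\psi^+=\tilde\psi(\cdot+\tilde a)$. Summing by parts, first in $p$ and then in $\tilde p$, we write the last integral as
\[
\iint\chi\,(\Delta^*\psi)\,\tilde\psi\,\tilde\Delta\tilde\chi
+\iint\psi^+\big[(\tilde\Delta^*\tilde\psi)\,\chi+\tilde\psi^+\,\tilde\Delta^*\chi\big]\,\Delta^*\tilde\chi .
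\]
Now $\Delta^*\tilde\chi\neq0$ forces $|\tilde\varphi|\le C\sigma/D$, because $\tilde\varphi$ depends on $p$ only through $g$. Likewise $\tilde\Delta^*\chi\ne0$ forces $|\varphi|\le C\sigma/D$. Also $|\tilde\Delta^*\tilde\psi|\le\Lambda\sigma$. By \eqref{eq:slabs}, the second integral is $O(\sigma^2/D)$.

In the first integral, replace $\chi$ by $\Ind_{A_{g_0}}(p)$. The integrand changes only where $|\varphi|\le C/D$ and $|\tilde\varphi|\le C\sigma$, and there by at most $\Lambda\sigma$. The error is $O(\sigma^2/D)$. One more summation by parts in $\tilde p$ leaves
\[
\iint\Ind_{A_{g_0}}(p)\,(\Delta^*\psi)\,(\tilde\Delta^*\tilde\psi)\,\tilde\chi .
\]
Replacing $\tilde\chi$ by $\Ind_{\tilde A_{g_0}}(\tilde p)$ costs another $O(\sigma^2/D)$ and gives $\mu(g_0)\tilde\mu(g_0)$. This proves \eqref{eq:freeze}.

\emph{Step 3: varying $k$.} The weight in \eqref{eq:J2} equals $D^{-d}\big(\zeta(g_0)\lambda(g_0)^{-d}+O(1/D)\big)$. With $Z=\zeta\lambda^{-d}\mu\tilde\mu$, we obtain from \eqref{eq:freeze}
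\[
J(k)=c_dD^{-d}\Big(\int_{\Gamma_k}Z(g_0)\,dg_0+O(\sigma^2/D)\Big).
\]
The second formula for $\mu$ shows that $\mu$ is bounded by $C\sigma$ and is $C\sigma$-Lipschitz. So $Z$ is $C\sigma^2$-Lipschitz. Finally, $\Gamma_{k'}$ with its measure is the right translate of $\Gamma_k$ by an element within $C/D$ of the identity. This proves \eqref{eq:J}.
\end{proof}

\subsection{Asymptotics for sets that are not ruled}

The next result shows that a random grid detects all perturbations of size $t\delta^{1+s}$ or more simultaneously.

\begin{proposition}\label{prop:detect}
Let $\Psi$ be $c$-regular, with attractor $F$ of dimension $s$, and let $\alpha>0$. There are $t$ and $\delta_0$, depending only on $c$, $d$, $\alpha$ and the bound on the density of $g$, with the following property. For $\delta<\delta_0$, outside an event of probability at most $\alpha$, every perturbation $\Psi'$ with $t\delta^{1+s}\le\tau(\Psi,\Psi')<\tau_*$ satisfies $I(F')\ne I(F)$.
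\end{proposition}

\begin{proof}
We measure all lengths in units of $\delta$. Put
\[
V=32\sqrt d/c^2,\qquad \kappa=c/(40\sqrt d\,V),\qquad m=m(c,\kappa).
\]
A small constant $\beta\le1/(4\sqrt d)$ will be fixed in Step 2, and a large constant $K$ in Step 3.

\emph{Step 1: reduction to finitely many shifts.} Suppose that $I(F')=I(F)$. By \eqref{eq:same} and Proposition~\ref{prop:stability}, the vector $v$ of Lemma~\ref{lem:shift} satisfies $t\delta^s/2\le|v|\le V$. Let $\Theta$ be a finite $\kappa$-net of the unit sphere. There is a vector
\[
v_0=(1-\kappa)^jV\theta,\qquad j\ge0,\quad \theta\in\Theta,
\]
with $|v_0|\ge|v|$ and $|v-v_0|\le2\kappa|v_0|$. Hence, for a word $u$ of length $m$,
\begin{equation}\label{eq:competitor}
\dist(q+v_0,F')\le3\kappa|v_0|\quad\text{for all }q\in S_uF.
\end{equation}
It suffices to find, for each $u$ and each such $v_0$ with $|v_0|\ge t\delta^s/2$, a pixel which misses $F$ and meets every compact set $F'$ satisfying \eqref{eq:competitor}.

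\emph{Step 2: contact points.} Fix $u$ and $\theta$. Let $W$ be the set of the minimal words $w$ that extend $u$ and have $r_w\le K\delta/c^2$. For small $\delta$ we have $cr_w\ge K\delta$ and $\sum_{w\in W}r_w^s=r_u^s$. Therefore
\begin{equation}\label{eq:many}
|W|\ge c'\delta^{-s},\qquad c'=c'(c,d,K)>0 .
\end{equation}
Take $x_w$ and $n_w$ from \eqref{eq:ball} for the direction $\theta$. The balls $B(x_w,2K)$ are disjoint, and they meet $F$ only in $S_uF$. Moreover,
\begin{equation}\label{eq:flat}
n_w\cdot(q-x_w)\le|q-x_w|^2/(2K)\quad\text{for all }q\in F.
\end{equation}

Let $e_1,\dots,e_d$ be the standard basis. For each $w$, the probability that $|n_w\cdot Re_i|<2\beta$ for some $i$ is at most $C\beta$. The number of pairs $(u,\theta)$ depends only on $c$ and $d$. By Markov's inequality we can fix $\beta$, independently of $K$, so that the following holds with probability at least $1-\alpha/2$: for every pair $(u,\theta)$, at least half of the words $w\in W$ satisfy $\min_i|n_w\cdot Re_i|\ge2\beta$.

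Cover $O(d)$ by finitely many balls of radius $\beta/4$. For a centre $R_0$, let
\[
W_0=\{w\in W:\min_i|n_w\cdot R_0e_i|\ge3\beta/2\}.
\]
We need only consider the centres with $|W_0|\ge|W|/2$. Fix one. Choose a Lipschitz function $\zeta:\mathcal G\to[0,1]$ which equals $1$ if $1\le\lambda\le2$ and $\|R-R_0\|\le\beta/4$, and which vanishes unless $1/2\le\lambda\le3$ and $\|R-R_0\|\le\beta/2$.

\emph{Step 3: one probe for each $w\in W_0$.} Write $x=x_w$ and $n=n_w$, and let $\|R-R_0\|\le\beta/2$. Put $R_i=\pm Re_i$, with the sign chosen so that $n\cdot R_i\ge\beta$. Let $C_R$ be the closed cone spanned by $R_1,\dots,R_d$, and let $e$ be the unit vector on the diagonal of $C_{R_0}$. Then
\begin{equation}\label{eq:cone}
B\big(e,1/(2\sqrt d)\big)\subset C_R,\qquad n\cdot\xi\ge\beta|\xi|\quad\text{for }\xi\in C_R .
\end{equation}
For a grid vertex $p$, let $P(p)$ be the pixel at $p$ which lies in $p+C_R$. Put
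\[
a=v_0-7\sqrt d\,\kappa|v_0|e .
\]
Then $n\cdot a\ge c|v_0|/2$ and $|v_0|/2\le|a|\le2|v_0|$. Define
\[
\rho=\frac{c\beta}{1000},\qquad \rho_1=\frac{\rho}{8\sqrt d},\qquad \rho_2=\frac{c\rho_1}{32},\qquad L=2V+2\sqrt d+1 .
\]
We require $K\ge L$ and $L^2/(2K)\le\rho_2$. Let $E=F\cap\overline{B(x,L)}$, which is a subset of $S_uF$. By \eqref{eq:flat} and \eqref{eq:cone},
\begin{equation}\label{eq:sandwich}
x-C_R\subset E-C_R\subset\{p:n\cdot(p-x)\le\rho_2\}.
\end{equation}
We use two criteria for the colour of $P(p)$.
\begin{itemize}
\item[(W)] If $|p-x|\le2V+1$ and $p\notin E-C_R$, then $P(p)$ misses $F$.
\item[(B)] If $p=q+a-\xi$ with $q\in E$, $\xi\in C_R$ and $|\xi|\le1/2$, then $P(p)$ meets every $F'$ satisfying \eqref{eq:competitor}.
\end{itemize}
Criterion (W) holds because pixels have diameter at most $2\sqrt d$. For (B), take $q'\in F'$ within $3\kappa|v_0|$ of $q+v_0$. Then $q'-p$ is within $3\kappa|v_0|$ of $\xi+7\sqrt d\,\kappa|v_0|e$. By \eqref{eq:cone} it lies in the interior of $C_R$. Its length is less than $1$, by the choice of $\kappa$. So $q'$ is an interior point of $P(p)$.

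We now construct a probe with shift bound $\sigma\le C|v_0|$ and with two properties:
\begin{equation}\label{eq:probe}
\mu(g)\ge c''|v_0|,\qquad\quad G(p,g)>0\ \text{ implies the hypotheses of (W) and (B).}
\end{equation}
Here $g$ ranges over the support of $\zeta$. The constants $C$, $c''$ and $\Lambda$ will depend only on $c$, $d$ and $\beta$.

\emph{Small shifts: $|v_0|\le\rho_1/2$.} In the coordinates $p=x+y+ze$, the set $E-C_R$ is the subgraph of
\[
h(y,g)=\max_{q\in E}\ \min_i\ \frac{(q-x-y)\cdot R_i}{e\cdot R_i}.
\]
This function is Lipschitz for $|y|\le1$ and $g$ in the support of $\zeta$. We extend it from there to a Lipschitz function on $e^\perp\times\mathcal G$.

Let $\hat a=a/|a|$, so that $n\cdot\hat a\ge c/4$. Put $p_0=x-\rho e$ and $p_1=p_0+(16\rho/c)\hat a$. With $\psi_0(p)=(1-|p|/\rho_1)_+$, define
\[
\psi(p)=\int_0^{16\rho/c}\psi_0(p-p_0-r\hat a)\,dr .
\]
This function is supported in $B(x,18\rho/c)$, and
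\[
\psi(p+a)-\psi(p)=\int_0^{|a|}\big[\psi_0(p+r\hat a-p_0)-\psi_0(p+r\hat a-p_1)\big]\,dr .
\]
Since $|a|\le\rho_1$, the first term is supported in $B(p_0,2\rho_1)$, which lies in $x-C_R$. The second is supported in $B(p_1,2\rho_1)$, where $n\cdot(p-x)>2\rho$. By \eqref{eq:sandwich}, the probe $(x,e,a,h,\psi)$ has $\mu(g)=|a|\int\psi_0$.

If $G(p,g)>0$, then $p\notin E-C_R$, and $p-a=q-\xi$ with $q\in E$ and $\xi\in C_R$. Furthermore,
\[
\beta|\xi|\le n\cdot\xi=n\cdot(q-x)-n\cdot(p-x)+n\cdot a\le\rho_2+18\rho/c+\rho_1\le\beta/50 .
\]
So \eqref{eq:probe} holds.

\emph{Large shifts: $\rho_1/2<|v_0|\le V$.} Let $x'=x+a-\rho_2e$. Every $p\in B(x',\rho_2/(2\sqrt d))$ has the form $x+a-\xi$ with $\xi\in C_R$ and $|\xi|\le2\rho_2$. It also satisfies $n\cdot(p-x)>c\rho_1/4-2\rho_2>\rho_2$. So both (W) and (B) apply throughout this ball. Take the probe with centre $x'$, direction $e$, shift $\rho_2e$, $h=0$, and a fixed bump function supported in this ball and positive at its centre. Then $\mu$ is a positive constant, and \eqref{eq:probe} holds.

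In both cases the centres of the probes are at least $K$ apart. Since $\Lambda$ does not depend on $K$, we can now fix $K$, requiring in addition that $K\ge D_0$.

\emph{Step 4: the second moment.} Let $X=\sum_{w\in W_0}X_w$ be the sum of the counts of these probes. If $X>0$, then $G(p,g)>0$ for some probe and some vertex $p$, and $P(p)$ is a pixel as required in Step 1. By \eqref{eq:probe}, the conditional mean of $X$ is at least a constant times $|W||v_0|$.

Let $D_{ww'}$ be the distances between the centres. At most $CH^d$ centres lie within distance $H\ge1$ of a given one. Taking $H=\delta^{-s/(2d)}$ and using \eqref{eq:many}, we find
\[
\sum_{w'\ne w}D_{ww'}^{-1}\le CH^d+|W|/H\le C|W|\,\delta^{s/(2d)} .
\]
Chebyshev's inequality, conditionally on $g$, and Lemma~\ref{lem:cov} now give
\[
\Prob\big(\|R-R_0\|\le\beta/4,\ X\le0\big)\le\frac{C}{|W||v_0|}+C\delta^{s/(2d)} .
\]
We sum this over $u$, $R_0$ and $v_0$. The lengths $|v_0|$ form a geometric sequence in $[t\delta^s/2,V]$. By \eqref{eq:many}, the sum is at most
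\[
C/t+C\delta^{s/(2d)}\log(1/\delta).
\]
By (R1), $s$ is bounded below in terms of $c$. So the sum is at most $\alpha/2$ if $t$ is large and $\delta$ is small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:regular}, each $\Psi\in\mathcal A$ is $c$-regular for some $c=c(\Psi)$. Its perturbations with $\tau<\tau_*(c)$ form an open neighbourhood of $\Psi$. Finitely many of these neighbourhoods, belonging to $\Psi_1,\dots,\Psi_J$, cover $\mathcal A$. By Lemma~\ref{lem:localize}, for small $\delta$ the system $\hat\Psi$ lies in one of them, say that of $\Psi_j$, and $I(\hat F)=I(F)$.

Proposition~\ref{prop:stability} gives $\mathrm{Err}\le C\tau(\Psi_j,\hat\Psi)$. Together with \eqref{eq:same} it also gives $\tau(\Psi_j,\hat\Psi)\le C\delta$, which proves (i). For (ii), apply Proposition~\ref{prop:detect} to each of $\Psi_1,\dots,\Psi_J$, with $\alpha/J$ in place of $\alpha$.
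\end{proof}

\section{Lower bounds and examples}
\label{sec:lower}

\paragraph{Sets with the same image.}
The lower bounds use only the randomness of the offset.

\begin{lemma}\label{lem:tv}
Let $F,F'$ be compact sets with $\vol(F_\delta)\le C_0\delta^{d-s}$ and $\eta=d_H(F,F')\le\delta$. For a random grid,
\[
\Prob\big(I(F)\ne I(F')\big)\le C\eta\,\delta^{-1-s},\qquad C=C(d,C_0).
\]
\end{lemma}

\begin{proof}
Condition on $g$, and let $P$ be the closed pixel centred at the origin. The expected number of pixels with different colours is the volume of the symmetric difference of $F+P$ and $F'+P$, divided by $\vol(P)$. (By \eqref{eq:kneser}, the boundary convention does not affect these volumes.) We have $F'+P\subset F+(1+2\eta/\delta)P$, and the same holds with $F$ and $F'$ interchanged. By \eqref{eq:kneser}, the symmetric difference has volume at most $C(\eta/\delta)\vol(F_\delta)$.
\end{proof}

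\begin{theorem}\label{thm:lower}
Let $\Phi_\theta$, with $\theta$ in an open interval, be a $C^1$ family of systems satisfying the OSC. Suppose that $s(\theta)=s(\Phi_\theta)$ has non-zero derivative. Let $\delta_k\to0$, and let $\check s_k$ be any estimators based on random grids at resolution $\delta_k$. Then for almost every $\theta$ there is $t>0$ such that
\[
\limsup_{k\to\infty}\ \Prob_\theta\big(|\check s_k-s(\theta)|\ge t\,\delta_k^{1+s(\theta)}\big)\ge\tfrac14 .
\]
\end{theorem}

\begin{proof}
We follow Le Cam's argument for the rarity of superefficiency, and we restrict $\theta$ to a compact subinterval. There the attractor is a Lipschitz function of $\theta$. Covering it by cylinders shows that the volume bound of Lemma~\ref{lem:tv} holds uniformly. So there is $h>0$ such that the parameters $\theta$ and
\[
\beta_k(\theta)=\theta+h\delta_k^{1+s(\theta)}
\]
give the same image with probability at least $1/2$. Their dimensions differ by at least a constant times $\delta_k^{1+s(\theta)}$, and $\delta_k^{s(\beta_k(\theta))-s(\theta)}\to1$ uniformly.

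Choose $t$ small. When the two images agree, $\check s_k$ has an error of at least $t\delta_k^{1+s}$ for one of the two parameters. Let $E_k$ be the set of $\theta$ for which the probability in the theorem is less than $1/4$. Then, for large $k$, the points $\theta$ and $\beta_k(\theta)$ never both belong to $E_k$.

Suppose that $E=\bigcap_{k\ge k_0}E_k$ has positive measure for some $k_0$. The maps $\beta_k$ converge to the identity in $C^1$. So $E\cap\beta_k^{-1}(E)$ is non-empty for large $k$, a contradiction.
\end{proof}

The theorem applies to Koch curves with a varying angle and to Cantor dusts with a varying ratio. For almost every member of these families, the rate in Theorem~\ref{thm:main}(ii) is therefore exact, even for an estimator which knows the family.

\begin{corollary}\label{cor:minimax}
Let $\Phi_0$ be strongly separated, with an attractor that lies in no hyperplane. Let $\mathcal U$ be a sufficiently small neighbourhood of $\Phi_0$. Let $\vartheta(\Phi)$ be either the dimension or the average Minkowski content of $F_\Phi$. For random grids there are estimators $\check\vartheta$ with
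\[
\lim_{t\to\infty}\ \limsup_{\delta\to0}\ \sup_{\Phi\in\mathcal U}\Prob_\Phi\big(|\check\vartheta-\vartheta(\Phi)|\ge t\,\delta^{1+s(\Phi)}\big)=0 .
\]
For some $t>0$, all estimators satisfy
\[
\liminf_{\delta\to0}\ \sup_{\Phi\in\mathcal U}\Prob_\Phi\big(|\check\vartheta-\vartheta(\Phi)|\ge t\,\delta^{1+s(\Phi)}\big)\ge\tfrac14 .
\]
\end{corollary}

\begin{proof}
The systems near $\Phi_0$ are $c$-regular with a common $c$. In (R3), take for $O$ a small open parallel set of the attractor, take $n=v$, and let $x$ maximize $v\cdot x$. Condition (R2) is uniform because the attractor spans $\R^d$. Shrink $\mathcal U$ so that any two of its members are perturbations of each other with $\tau<\tau_*$.

On $\mathcal U$ we have $|\vartheta(\Phi)-\vartheta(\Phi')|\le C\tau(\Phi,\Phi')$. For the dimension this is \eqref{eq:dimlip}. For the content, use $\M=(\nu_\Phi*f)(t_0)$ with a fixed $t_0$, together with \eqref{eq:kneser} and Proposition~\ref{prop:stability}. Let $\check\vartheta$ be the value of $\vartheta$ at a member of $\mathcal U$ that reproduces the image, selected in a universally measurable way. The upper bound then follows from Proposition~\ref{prop:detect}, whose constants are uniform on $\mathcal U$.

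For the lower bound, apply the two-point argument from the proof of Theorem~\ref{thm:lower} at $\Phi_0$. For the dimension, vary one ratio. For the content, dilate the attractor by $1+\theta$, which multiplies $\M$ by $(1+\theta)^s$.
\end{proof}

\paragraph{The role of the assumptions.}
The first example shows that the grid has to be in general position. The second shows that (A2) cannot be dropped from the statement about the set.

\begin{example}\label{ex:aligned}
Let $C_r\subset[0,1]$ be the attractor of $x\mapsto rx$ and $x\mapsto rx+1-r$. Let $F=(C_{1/4})^d$ and $\delta=3\cdot4^{-k}$, and let $g$ be the identity. The intervals of level $k$ of $C_{1/4}$ have length $\delta/3$ and start at multiples of $\delta$. For a set of offsets of probability $3^{-d}$, each cube of level $k$ therefore lies inside one pixel, at distance at least $\delta/6$ from its boundary.

For these offsets and a small constant $h$, the set $(C_{1/4+h\delta})^d$ has the same image as $F$. Its dimension differs from that of $F$ by an amount of order $\delta$. No estimator has error $o(\delta)$ on both sets.
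\end{example}

\begin{example}
Let $F=C_{1/4}\times[0,1]\subset\R^2$, which is self-similar with $s=3/2$ and ruled. Translate $F$ by $\eta\le\delta$ along its segments. With $P$ as in Lemma~\ref{lem:tv}, each line in this direction meets $F+P$ in a bounded number of intervals. The projection of $F+P$ along these lines has length $O(\delta^{2-s})$. So the image changes with probability $O(\eta\delta^{-s})$. The translates of $F$ cannot be located uniformly with error $o(\delta^s)$, let alone $O(\delta^{1+s})$.
\end{example}

\begin{remark}\label{rem:regression}
For comparison, consider exact data of the form $y(x)=\mathrm{const}+sx+\varphi(x)$ with $x=-\log\eps$, where $\varphi$ is periodic with mean zero. This is the noise-free version of the model for arithmetic sets in \cite{SSW}. Let $\varphi_1$ be the primitive of $\varphi$ with mean zero. Integration by parts shows that the least squares line over $[x_0,x_0+T]$ has slope
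\[
s+\frac{6}{T^2}\big(\varphi_1(x_0)+\varphi_1(x_0+T)\big)+O(T^{-3}).
\]
An image allows $T\le\log(1/\delta)+O(1)$. Unless the bracket happens to be small, the error of a straight line fit is thus at least of order $\log^{-2}(1/\delta)$, even without any discretization error.
\end{remark}

\section{Summary and outlook}

Under the open set condition, one binary image determines the dimension and the average Minkowski content of a self-similar set up to a power of the pixel size. For sets that are not ruled, the error in the dimension is $O(\delta)$ for every grid and $O(\delta^{1+s})$ in probability for a random grid. Both rates are optimal in the senses of Section~\ref{sec:lower}. The gain over regression comes from using the positions of the black pixels and not only their number at each scale.

The results concern the information contained in a noise-free image. We have not given an efficient algorithm for finding $\hat\Psi$, and we do not treat images with wrongly coloured pixels. The constants in Theorems~\ref{thm:poly} and~\ref{thm:main} depend on the set, and uniformity is proved only in the local setting of Corollary~\ref{cor:minimax}. The optimal rate for the content of sets whose pieces touch remains open, as does the optimal rate for the dimension of ruled sets. We have also not estimated the fractal curvatures of orders $k\le d-2$. By Theorem~\ref{thm:main}, any modulus of continuity for these quantities, as functions of the generating system, would give a rate for them as well.

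\end{document}
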